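# Statistical Inference for Matrix-variate Factor Models with Generic Factors and No Overlapping Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-based methods for matrix-variate factor models with missing data need different series to be observed together. This paper shows that such overlap is unnecessary when the factor distribution is generic: one observed entry per period suffices. We work with fixed ranks $k,r\ge2$, comparable row and column dimensions, sub-Gaussian data, bounded loadings in general position, a moment restriction on the noise, and an exogenous pattern that gives every series a chance of being observed. Suppose that sampling is balanced, that each period shows boundedly many entries per row and column, and that each row is sampled more than a polylogarithmic number of times. Then our estimator recovers the loadings at the rate that would be optimal if the factors were observed. For fixed sparse patterns and serially independent data we also obtain confidence regions. For generic independent Gaussian factors seen one entry at a time, the loadings can be recovered up to rotation and signs exactly when $\max(k,r)<\binom{\min(k,r)+1}{2}$.

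## 1 Introduction

A table of economic indicators by country, followed over time, is rarely complete. Records start and stop at different dates, and surveys rotate through the cells of the table. Two series may then never be seen in the same period. A factor model describes how series move together, so it would appear that nothing can be learned about it from such data.

Zhang, Liang, Xu, Yu and Tian (2025) seek one estimator of the matrix-variate factor model that serves general missing patterns. They require every two rows to be observed together, in the same column and period, in a fixed fraction of all column–period pairs, and likewise for columns. This paper asks whether any overlap is needed. For generic factor distributions, none is.

The method has two steps. First we average a power of each series over the dates on which it is observed, and apply principal component analysis (PCA) to the resulting table. The principal component scores of the rows lie near a polynomial image of the loading space. Second, we fit a polynomial surface to the scores. A rigidity lemma shows that this surface has only one admissible parametrization up to a linear change of variables, so the fitted parameters are the loadings.

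For complete data, the model was studied by Wang, Liu and Chen (2019) and Chen and Fan (2023). For vector panels with gaps, Jin, Miao and Su (2021) assume random missingness, Bai and Ng (2021) and Cahan, Bai and Ng (2023) use complete blocks, and Xiong and Pelger (2023) use pairwise overlap. Cen and Lam (2024) extend pairwise overlap to tensors. Much sparser random designs are treated by Cai et al. (2021), Cao, Liang and Valiant (2023) and Zhang, Zhang, Nguyen and Lan (2026). These methods still learn the loading space from products of two entries that share a factor realization.

Several ideas used here have precedents. Recovering projection directions from marginal moments is the basis of tomography with unknown view angles (Basu and Bresler, 2000). Higher moments identify factor models in Bonhomme and Robin (2009), with jointly observed variables. Ongie et al. (2017) use the low rank of polynomial features for matrix completion. The dimension counts behind Proposition 1 are the classical ones for generic projections.

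The paper makes three contributions, under the assumptions of Section 3. First, it gives an estimator that needs no overlap, with matching upper and lower rates. Second, for fixed sparse patterns it gives factor estimates and confidence regions for the loadings. Third, it determines the ranks for which a generic Gaussian model can be learned from one entry per period.

### 1.1 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|z_i\|_a^2=a^{-1}\sum_{i\le a}\|z_i\|^2$. The centering matrix is $J_a=I-\mathbf 1\mathbf 1^\top/a$, and $G^+$ is a pseudoinverse. For a polynomial map $\Psi$, $\partial\Psi$ is its Jacobian and $\|\Psi\|$ is the Euclidean norm of its coefficients. A set is Zariski dense if it lies in no algebraic hypersurface. The constants $c,C>0$ do not depend on $a,b,T$.

Section 2 gives the model and the estimator, Section 3 the theory, Section 4 examples, and Section 5 the conclusion. Proofs are in Appendix A.

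## 2 Model and Estimation

### 2.1 Model

For $t\le T$ let
$$Y_t=RF_tC^\top+E_t\in\mathbb R^{a\times b},\qquad\text{that is,}\qquad Y_{t,ij}=R_i^\top F_tC_j+e_{t,ij}.$$
Here $F_t\in\mathbb R^{k\times r}$, and $k,r\ge2$ are fixed. Factors and noise have mean zero, so first moments carry no information.

### 2.2 Missing Observations

Put $W_{t,ij}=1$ if $Y_{t,ij}$ is observed, and $W_{t,ij}=0$ otherwise. The pattern is either fixed or drawn from a known design. Define
$$n_{ij}=\sum_t\mathbb EW_{t,ij},\qquad n=\min_{i,j}n_{ij},\qquad q_t=\sum_{i,j}W_{t,ij}.$$
For a fixed pattern, $n_{ij}$ counts the observations of series $(i,j)$. For a random design it may be far below one.

Let $h$ be a nonrandom bound on the number of entries observed in any one row or column in one period, and set
$$\delta^2=\frac h{an}.$$
One can take $h=1$ exactly when all the overlap sets of Zhang et al. (2025), for distinct rows and for distinct columns, are empty.

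### 2.3 Model Identification

Fix a power $m$, equal to $2$ or to an odd number at least $3$. Define
$$\Phi_R(u)=\mathbb E(F_t^\top u)^{\otimes m},\qquad\Phi_C(v)=\mathbb E(F_tv)^{\otimes m}.$$
These are vectors of forms of degree $m$. Call a vector $\Phi$ of such forms in $k$ variables *regular* if:

- **(R1)** its only zero in $\mathbb C^k$ is $0$;
- **(R2)** for $u$ outside a proper algebraic subset of $\mathbb C^k$, $\Phi(w)=\Phi(u)$ implies $w=\zeta u$ with $\zeta^m=1$;
- **(R3)** $\partial\Phi$ has rank $k$ outside an algebraic subset of $\mathbb C^k$ of codimension at least two.

A real point $u$ is *exceptional* if $\partial\Phi(u)$ has rank below $k$, or if $\Phi(w)=\Phi(u)$ for some real $w\ne\pm u$. The origin is always exceptional. For regular $\Phi$ the exceptional points lie in a proper algebraic set.

**Proposition 1.** *Let $d_*=\binom{\min(k,r)+m-1}{m}$ and suppose that $\max(k,r)<d_*$. If the $m$th moment tensor of $\mathrm{vec}(F_t)$ lies outside a certain proper algebraic set, then $\Phi_R$ and $\Phi_C$ are regular. If also $k=r$ or $2\max(k,r)\le d_*$, the origin is their only exceptional point.*

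This is what we mean by a generic factor distribution. When $k=r$ one may take $m=3$. For any $k,r\ge2$, the choice $m=2\max(k,r)-1$ leaves only the origin exceptional.

As usual, loadings are determined only up to an invertible matrix. When $m=2$ each row also carries an unknown sign. We call a sign $s$ *admissible* if $s=1$ for odd $m$, and $s=\pm1$ for $m=2$.

### 2.4 Estimation

**Step 1.** Form
$$\widehat M_{ij}=\frac1{n_{ij}}\sum_tW_{t,ij}Y_{t,ij}^m,\qquad B=J_a\widehat MJ_b.$$
Let $\hat p$ be the number of singular values of $B$ above $\sqrt{ab\delta}$. Let $\widehat V$ be $\sqrt b$ times the matrix of the corresponding right singular vectors. The scores $x_i\in\mathbb R^{\hat p}$ are the rows of $X=B\widehat V/b$.

**Step 2.** Let $\mathcal V$ be the space of polynomial maps $\mathbb R^k\to\mathbb R^{\hat p}$ of degree at most $m$ with no terms of degree $m-1$. Fix a sufficiently large constant $\kappa$. Let $\mathcal P$ be the compact set of $\Psi\in\mathcal V$ with $\|\Psi\|\le\kappa$ whose part of degree $m$ has norm at least $\|u\|^m/\kappa$ at every real $u$. Put
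$$\rho(x,\Psi)=\min_{u\in\mathbb R^k}\|x-\Psi(u)\|,\qquad L(\Psi)=\|\rho(x_i,\Psi)\|_a.$$
Choose $\widehat\Psi$ to minimize $L$ over $\mathcal P$, and $\widehat R_i$ to minimize $\|x_i-\widehat\Psi(u)\|$. If $k$ is unknown, take for $\hat k$ the least dimension that gives $L(\widehat\Psi)\le\delta^{1/2}$. The transposed data give $\widehat C$ and $\hat r$.

Both minimizations need only be accurate to within $\delta^2$. Each has a fixed number of variables, so a grid search takes polynomial time, with an exponent depending on $k,r,m$.

For odd $m$, we estimate $F_t$ by the minimizer $\widehat F_t$ of $\sum_{i,j}W_{t,ij}(Y_{t,ij}-\widehat R_i^\top F\widehat C_j)^2$.

For standard errors, put $\widetilde M=\widehat M-B+X\widehat V^\top$. Let $\check V_j$ be the projection of the $j$th row of $\widehat V$ onto the ball of radius $\kappa$. Set
$$\hat\xi_{t,i}=\frac1b\sum_j\frac{W_{t,ij}}{n_{ij}}(Y_{t,ij}^m-\widetilde M_{ij})\check V_j,\qquad\widehat\Omega_i=\widehat G_i\Big(\sum_t\hat\xi_{t,i}\hat\xi_{t,i}^\top\Big)\widehat G_i^\top,$$
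where $\widehat G_i=\partial\widehat\Psi(\widehat R_i)^+$.

## 3 Theoretical Results

**Assumption 1 (Mixing).** The process $(F_t,E_t)$ is $\beta$-mixing with $\beta(s)\le Ce^{-cs}$. For each $t$, $F_t$ and $E_t$ are independent. Their entries are centered, with sub-Gaussian norms at most $C$.

**Assumption 2 (Missing pattern).** The $W_t$ are independent of each other and of the factor and noise process; fixed patterns are allowed. Also $n>0$, $a\asymp b\to\infty$, and $\delta\log^{m+1}(abT)\to0$.

**Assumption 3 (Factors).** All $F_t$ have the same fixed law, and $\Phi_R,\Phi_C$ are regular.

**Assumption 4 (Loadings).** The $R_i$ are nonrandom and lie in a fixed compact set $\mathcal U$ that contains no exceptional point of $\Phi_R$. Their empirical distribution converges weakly to a law $P_R$ with Zariski dense support. The corresponding conditions hold for the $C_j$.

**Assumption 5 (Error).** For fixed constants $\mu_l$, $\mathbb Ee_{t,ij}^l=\mu_l$ for $l\le m-2$. For some numbers $\alpha_i,\alpha_j'$, $\mathbb Ee_{t,ij}^m=\alpha_i+\alpha_j'$.

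Identically distributed noise with a fixed law satisfies Assumption 5 for every $m$. For $m=3$, so does symmetric noise with arbitrary heteroskedasticity. Dependence among the entries of $E_t$ is unrestricted, and the pattern may depend on the loadings.

**Theorem 1.** *Under Assumptions 1–5, $P(\hat k=k,\hat r=r)\to1$. There are admissible signs $s_i,s_j'$ and matrices $H_R,H_C$, bounded in probability together with their inverses, such that*
$$\frac1a\sum_i\|\widehat R_i-s_iH_RR_i\|^2+\frac1b\sum_j\|\widehat C_j-s_j'H_CC_j\|^2=O_p\Big(\frac h{an}\Big).$$

**Theorem 2.** *Let Assumptions 1–5 hold with $m$ odd, a fixed pattern and bounded $h$. Consider a period with $q_t\to\infty$. Suppose that the covariance matrix of its observed noise has bounded norm, and that*
$$q_t^{-1}\sum_{i,j}W_{t,ij}(C_j\otimes R_i)(C_j\otimes R_i)^\top\succeq cI.$$
*Then*
$$\|H_R^\top\widehat F_tH_C-F_t\|^2+\frac1{ab}\|\widehat R\widehat F_t\widehat C^\top-RF_tC^\top\|_F^2=O_p(1/q_t).$$

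**Theorem 3.** *Let Assumptions 1–5 hold with $(F_t,E_t)$ independent over $t$. Let the pattern be fixed, with $h$ bounded, $\max n_{ij}\le Cn$ and $\max_tq_t=o(a)$. Suppose that in each row and period the covariance matrix of the observed $Y_{t,ij}^m$ is at least $cI$. Then $H_R$ and the signs in Theorem 1 can be chosen so that, for every fixed $i$,*
$$\Omega_i^{-1/2}(s_iH_R^{-1}\widehat R_i-R_i)\xrightarrow{d}N(0,I_k),$$
*where $\Omega_i$ is nonrandom with eigenvalues of order $1/(bn)$. Moreover,*
$$(\widehat R_i-s_iH_RR_i)^\top\widehat\Omega_i^{-1}(\widehat R_i-s_iH_RR_i)\xrightarrow{d}\chi^2_k.$$
*The statement for columns follows by transposition.*

The next result shows that the rate in Theorem 1 is sharp. For $\omega\in\{\pm1\}^a$ put $R_i^\omega=(1+\gamma\omega_i)R_i$. These loadings still satisfy Assumption 4 when $\gamma\to0$.

**Theorem 4.** *Let Assumptions 1–5 hold, with i.i.d. factors and independent i.i.d. $N(0,1)$ noise. Consider either of two cases.*

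*(i) The pattern is arbitrary subject to $\max n_{ij}\le Cn$, and $\gamma^2=c_0/(an)$.*

*(ii) The pattern is fixed, each period shows $h$ entries of a single row, and all $n_{ij}=n$. The Kullback–Leibler divergence of the law of $(1+x)F_t$ from that of $F_t$ is $O(x^2)$, and $\gamma^2=c_0h/(an)$.*

*For small constants $c_0,c_1>0$ and large $a$, every estimator $\check R\in\mathbb R^{a\times k}$ satisfies*
$$\max_\omega P_\omega\Big\{\inf_{A\in\mathbb R^{k\times k},\ s_i=\pm1}\|A\check R_i-s_iR_i^\omega\|_a^2\ge c_1\gamma^2\Big\}\ge\frac12.$$
*In case (i) this holds even if the column loadings and all factors are known.*

Thus for bounded $h$ and balanced sampling, the timing of the observations does not affect the optimal rate. For growing $h$, case (ii) shows that the factor $h$ cannot be removed over the class of patterns. Its divergence condition holds for finite mixtures of nondegenerate Gaussians, by convexity of the divergence.

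Some condition on the factor distribution is necessary.

**Theorem 5.** *Let the factors be i.i.d. nondegenerate Gaussian, with independent i.i.d. $N(0,1)$ noise and an independent pattern showing at most one entry per period. Suppose that $\mathrm{cov}(\mathrm{vec}\,F_t)$ is a Kronecker product of row and column covariances, or that $k\ge r(r+1)/2$. Then there are a ball $\mathcal B\subset\mathbb R^k$, a smooth map $\phi:\mathcal B\to\mathbb R^k$ and a nondegenerate Gaussian law $F'$ with the following properties. The map $\phi$ is not of the form $u\mapsto s(u)Au$ with $s(u)=\pm1$. For all $R_i\in\mathcal B$, replacing $R_i$ by $\phi(R_i)$ and the factor law by $F'$ leaves the law of the data unchanged.*

Combine this with Proposition 1 and Theorem 1 for $m=2$. For generic independent Gaussian factors seen one entry at a time, recovery of both sets of loadings up to rotation and signs is possible exactly when
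$$\max(k,r)<\binom{\min(k,r)+1}{2}.$$
Here sufficiency is under Assumptions 2 and 4. The signs cannot be recovered in this model, because $R_i\mapsto-R_i$ preserves the law of the data.

## 4 Examples

In these examples the factors, loadings and noise satisfy the assumptions above.

**One entry per period.** Draw one cell uniformly in each period, so that $h=1$ and $n=T/(ab)$. If $T/(a\log^{2m+2}a)\to\infty$, the mean squared loading error is $O_p(a/T)$, which is optimal. The sample size need exceed the number of loading parameters only by logarithmic factors.

**Each series once.** Let $a=b=T$, and observe cell $(i,j)$ when $i+j\equiv t\pmod a$. All overlap sets are empty. The mean squared loading error is $O_p(1/a)$. For odd $m$, every period that meets the conditions of Theorem 2 has its whole table imputed with mean squared error $O_p(1/a)$.

**A Gaussian model.** Let $k=r=m=2$. Give $f_{11},f_{22}$ variance $2$ and covariance $1/2$. Give $f_{12},f_{21}$ variance $1$, and set all other covariances to zero. The coordinates of $\Phi_R$ span $2u_1^2+u_2^2$, $u_1^2+2u_2^2$ and $u_1u_2$, hence all quadratic forms. The same holds for $\Phi_C$, so this model is regular. The standard matrix normal law is not, and falls under Theorem 5.

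## 5 Conclusion

For generic factor distributions, the matrix structure can replace joint observation, with no loss of rate on balanced patterns with bounded $h$. The method relies on a factor law that is stable over time and on Assumption 5. It does not exploit overlap when overlap is plentiful: on complete data, Theorem 1 gives only the rate $1/T$. We have not studied its finite-sample behavior.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Up to fixed multinomial factors, the coefficients of $\Phi_R$ and of $\Phi_C$ are those of $\mathbb E(u^\top F_tv)^m$. Every monomial of bidegree $(m,m)$ is a product of $m$ monomials $u_iv_j$. The linear map from moment tensors to these coefficients is therefore onto. So it suffices to consider $d\ge d_*$ general forms $\Phi$ of degree $m$ in $k$ variables; the column case is the same.

For fixed $u\ne0$, each of $\Phi(u)$ and $\partial\Phi(u)$ takes arbitrary values as $\Phi$ varies. So does the pair $(\Phi(u),\Phi(w))$ for nonproportional $u,w$. Vanishing of $\Phi(u)$, rank deficiency of $\partial\Phi(u)$, and proportionality of $\Phi(u)$ and $\Phi(w)$ thus have codimensions $d$, $d-k+1$ and $d-1$.

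Let $[u]$ and $[w]$ range over $\mathbb P^{k-1}$. For general $\Phi$, the three corresponding loci have dimensions at most
$$k-1-d,\qquad2k-2-d,\qquad2k-1-d.$$
For $d\ge k+1$ these bounds give (R1), (R3) and (R2), respectively. For $d\ge2k$ all three loci are empty. If $k=r$, a general $\Phi$ spans all forms of degree $m$, and again only the origin is exceptional. ∎

The set of attainable moment tensors has nonempty interior. This is clear for $m=2$. For odd $m$, the moment tensors of centered finite Gaussian mixtures form a linear space, by mixing and rescaling. Skewed two-point laws with a small Gaussian perturbation show that this space contains every $w^{\otimes m}$, hence every symmetric tensor.

### A.2 Proof of Theorem 1

Let $M=\mathbb E\widehat M$, $\mu_0=1$ and $\mu_1=0$. Since $\mathbb EF_t=0$,
$$M_{ij}=\alpha_i+\alpha_j'+\sum_{l=2}^m\binom ml\mu_{m-l}\,\mathbb E(R_i^\top F_tC_j)^l.$$
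The sum equals $\nu(R_i)^\top K\nu(C_j)$. Here $\nu$ lists the monomials with degrees in $\{2,\dots,m\}\setminus\{m-1\}$, and $K$ is fixed and block diagonal by degree.

Let $p=\operatorname{rank}K$ and factor $K=K_RK_C^\top$, with $p$ columns in each factor. By Assumption 4, the empirical covariances of $K_R^\top\nu(R_i)$ and $K_C^\top\nu(C_j)$ have positive definite limits. Centering and normalizing these vectors gives
$$J_aMJ_b=UV^\top,\qquad V^\top V=bI,\qquad U_i=\Psi(R_i).$$
The matrices $U,V$ have centered columns and bounded rows, and $U^\top U/a$ has a positive definite limit.

The map $\Psi\in\mathcal V$ converges to an invertible affine image $\Psi_\infty$ of $K_R^\top\nu$. The top block of $K$ shows that $\Phi_R$ is an affine function of $\Psi$, with bounded coefficients, and also of $\Psi_\infty$. By (R1), $\Psi_\infty$ is interior to $\mathcal P$ for large $\kappa$.

Write $\Xi=\widehat M-M$, with rows $\Xi_i$, and set
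$$\eta=\|\Xi\|/\sqrt{ab},\qquad\epsilon_i^\circ=(\Xi_iV)^\top/b.$$

**Lemma 1.** *We have $\eta^2=o_p(\delta)$, $\mathbb E\|\epsilon_i^\circ\|^2\le C\delta^2$ and $P(\hat p=p)\to1$. After a common orthogonal transformation of $X$ and $\widehat V$, we have $\|\widehat V-V\|\le C\sqrt b\,\eta$ and*
$$X-U=U\,O(\eta^2)+J_a\Xi V/b+J_a\Xi(\widehat V-V)/b.\tag{1}$$
*In particular, $\epsilon_i=x_i-\Psi(R_i)$ satisfies $\|\epsilon_i\|_a=O_p(\delta)$.*

*Proof.* Put $Z_{t,ij}=W_{t,ij}Y_{t,ij}^m/n_{ij}$ and $\ell=\log(abT)$. Then $\sum_t\mathbb EZ_{t,ij}^2\le C/n$. Each row and column of $Z_t$ has at most $h$ nonzero entries. So, for a unit vector $y$,
$$\sum_t\mathbb E\|Z_t^\top y\|^2\le h\sum_{t,i,j}y_i^2\,\mathbb EZ_{t,ij}^2\le Ca^2\delta^2,$$
and likewise for $Z_t$. Also $\|Z_t\|\le h\max_{i,j}|Z_{t,ij}|$, which gives $(\mathbb E\max_t\|Z_t\|^2)^{1/2}\le Ca\delta^2\ell^{m/2}$.

For independent centered $a\times b$ matrices $S_t$, Tropp (2016) proves
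$$\Big(\mathbb E\Big\|\sum S_t\Big\|^2\Big)^{1/2}\le C\sqrt{v\log(a+b)}+C\log(a+b)\,(\mathbb E\max_t\|S_t\|^2)^{1/2},$$
where $v=\max(\|\sum\mathbb ES_tS_t^\top\|,\|\sum\mathbb ES_t^\top S_t\|)$.

Split time into $g=\lceil C\ell\rceil$ residue classes. By the coupling lemma of Berbee (1979), the terms within each class can be replaced by independent copies, with total failure probability at most $T\beta(g)\to0$. Summing Tropp's bound over the classes gives
$$\eta=O_p(\delta\ell^{3/2}+\delta^2\ell^{2+m/2}).$$
Assumption 2 now yields $\eta^2=o_p(\delta)$.

Next condition on all $Y_t$. The expected conditional variance of each coordinate of $\Xi_iV$ is at most $Ch\sum_{t,j}\mathbb EZ_{t,ij}^2\le Chb/n$. The conditional mean is a sum over $t$ of centered terms whose squared $L^4$ norms are at most $Ch\sum_j\mathbb EW_{t,ij}/n_{ij}^2$. Davydov's inequality bounds their covariances at lag $s$ by $C\beta(s)^{1/2}$ times the product of their $L^4$ norms. This sum therefore also has variance at most $Chb/n$. Hence $\mathbb E\|\epsilon_i^\circ\|^2\le C\delta^2$.

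The nonzero singular values of $UV^\top$ have order $\sqrt{ab}$. Weyl's inequality gives $P(\hat p=p)\to1$. By Wedin's theorem, the principal angles between the column spaces of $V$ and $\widehat V$ are $O(\eta)$. After alignment, $\|\widehat V-V\|\le C\sqrt b\,\eta$ and $V^\top\widehat V/b=I+O(\eta^2)$. Substitution into $X=B\widehat V/b$ gives (1). Its first and last terms have Frobenius norm $O(\sqrt a\,\eta^2)$. ∎

Step 2 is equivariant under this orthogonal transformation, so we keep the aligned coordinates.

**Lemma 2 (Rigidity).** *Let $S\subset\mathbb R^k$ be Zariski dense.*

*(i) If $\Psi'\in\mathcal V$ and $\Psi_\infty(S)\subset\Psi'(\mathbb R^k)$, then $\Psi'=\Psi_\infty\circ A$ for a real invertible matrix $A$. No polynomial map in fewer than $k$ variables has an image containing $\Psi_\infty(S)$.*

*(ii) If $\Delta\in\mathcal V$ and $\Delta(u)$ lies in the column space of $\partial\Psi_\infty(u)$ for all $u\in S$, then $\Delta(u)=\partial\Psi_\infty(u)Au$ for a real matrix $A$.*

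*Proof.* Write $\Phi=\Phi_R=\pi\circ\Psi_\infty$ with $\pi$ affine.

(i) Put $\Phi'=\pi\circ\Psi'$. The Zariski closure of $\Phi(S)$ is that of $\Phi(\mathbb C^k)$, an irreducible cone of dimension $k$. It lies in the closure of the image of $\Phi'$, which is irreducible of dimension at most the number of variables. This proves the last assertion. With $k$ variables, it shows that the two closures coincide.

By (R2), the projective map defined by $\Phi$ is birational onto its image. Composing its inverse with $\Phi'$ gives a polynomial vector $\psi$ with coprime entries, and a rational function $g$, such that
$$\Phi'=g\cdot(\Phi\circ\psi).$$
An irreducible factor of the reduced denominator of $g$ would divide every entry of $\Phi\circ\psi$. By (R1), $\psi$ would vanish on its zero set, contradicting coprimality. So $g$ is a polynomial.

By (R1) again, $\Phi\circ\psi$ has degree $m\deg\psi$. Hence $\deg g+m\deg\psi\le m$. The vector $\psi$ is not constant, because the cone has dimension $k\ge2$. Therefore $g$ is constant and $\psi$ is affine:
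$$\Phi'(u)=\Phi(A_1u+u_0),$$
with $A_1$ a complex invertible matrix. The part of degree $m-1$ is $\partial\Phi(A_1u)u_0$. It must vanish, so $u_0=0$ by (R3).

For $u\in S$ choose a real $u'$ with $\Psi'(u')=\Psi_\infty(u)$. Outside a proper algebraic set, (R2) gives $A_1u'=\zeta u$ with $\zeta^m=1$. One value of $\zeta$ serves a Zariski dense subset of $S$. That subset spans $\mathbb R^k$, so $\zeta A_1^{-1}$ is real. The polynomial identity $\Psi'(\zeta A_1^{-1}u)=\Psi_\infty(u)$ holds on the subset, hence everywhere.

(ii) The minors of order $k+1$ of $[\partial\Psi_\infty,\Delta]$ vanish on $S$, hence identically. Wherever $\partial\Phi$ has rank $k$, so does $\partial\Psi_\infty$. There Cramer's rule gives a unique solution $\xi$ of $\Delta=\partial\Psi_\infty\,\xi$, which is rational and has no poles. By (R3), $\xi$ has no polar hypersurface, so it is a real polynomial map.

Applying the linear part of $\pi$ shows that $\partial\Phi\,\xi$ has degree at most $m$ and no terms of degree $m-1$. A nonzero homogeneous part of $\xi$ of degree $j$ contributes a nonzero term of degree $m-1+j$. Only $j=1$ is possible. ∎

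Let $\Pi_u$ be the orthogonal projection onto the complement of the column space of $\partial\Psi(u)$.

**Lemma 3.** *Let $a$ be large, $u\in\mathcal U$, $x=\Psi(u)+\epsilon$, and let $\Delta\in\mathcal V$ have sufficiently small norm.*

*(i) If $\|x-(\Psi+\Delta)(w)\|\le\rho(x,\Psi+\Delta)+\tau$, then $\|sw-u\|\le C(\|\epsilon\|+\|\Delta\|+\tau)$ for an admissible sign $s$.*

*(ii) $\big|\rho(x,\Psi+\Delta)-\|\Pi_u\{\epsilon-\Delta(u)\}\|\big|\le C(\|\epsilon\|^2+\|\Delta\|^2)$.*

*Proof.* Uniformly over $u\in\mathcal U$ and $w\in\mathbb R^k$,
$$\min_{s\text{ admissible}}\|sw-u\|\le C\|\Phi_R(w)-\Phi_R(u)\|\le C'\|\Psi(w)-\Psi(u)\|.\tag{2}$$
Indeed, a sequence violating the first bound has bounded $w$ by (R1). Any limit satisfies $sw=u$, since $u$ is not exceptional. This contradicts the injectivity of $\partial\Phi_R(u)$.

Put $z=\|\Psi(w)-\Psi(u)\|$. Then $\|w\|^m\le C(1+z)$ by (R1). Comparing $w$ with the candidate $u$ gives
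$$z\le2\|\epsilon\|+\tau+C\|\Delta\|(1+z).$$
For small $\Delta$, this and (2) prove (i).

For (ii), the claim is trivial if $\|\epsilon\|>1$. Otherwise use, for bounded $y$,
$$x-(\Psi+\Delta)(u+y)=\epsilon-\Delta(u)-\partial\Psi(u)y+O(\|y\|^2+\|y\|\|\Delta\|).\tag{3}$$
The norm of the left side and that of its linear approximation both have minimizers with $\|y\|\le C(\|\epsilon\|+\|\Delta\|)$. For the left side this follows from (i), since every map in $\mathcal V$ is even when $m=2$. Comparing the two minima proves (ii). ∎

*Proof of Theorem 1.* The function $\rho$ is 1-Lipschitz in $x$, and $L(\widehat\Psi)\le L(\Psi)+\delta^2\le\|\epsilon_i\|_a+\delta^2$. Hence
$$\|\rho(\Psi(R_i),\widehat\Psi)\|_a\le2\|\epsilon_i\|_a+\delta^2=O_p(\delta).\tag{4}$$

Maps in $\mathcal P$ are uniformly proper, so their images are closed and $\rho$ is jointly continuous. Uniformly over $\Psi'\in\mathcal P$,
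$$\|\rho(\Psi(R_i),\Psi')\|_a^2\to\int\rho(\Psi_\infty(u),\Psi')^2\,dP_R(u).$$
By Lemma 2(i), the limit vanishes only at maps $\Psi_\infty\circ A_0$. Membership in $\mathcal P$ bounds $A_0$ and $A_0^{-1}$. By compactness, $\widehat\Psi$ is within $o_p(1)$ of such a map.

In any smaller dimension the limit is bounded away from zero. In dimension $k$ we have $L(\widehat\Psi)=O_p(\delta)$. Thus $P(\hat k=k)\to1$.

Fix a complement $\mathcal N$ in $\mathcal V$ of the space of maps $u\mapsto\partial\Psi_\infty(u)Au$. The map $(A,\Delta)\mapsto(\Psi+\Delta)\circ A$, with $\Delta\in\mathcal N$, has a uniformly invertible derivative at $(I,0)$. Apply the inverse function theorem to $\widehat\Psi\circ A_0^{-1}$. This gives
$$\widehat\Psi=(\Psi+\widehat\Delta)\circ A,\qquad\widehat\Delta\in\mathcal N,\quad\widehat\Delta=o_p(1),\quad A,A^{-1}=O_p(1).$$

Lemma 2(ii) and weak convergence give, for large $a$,
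$$\|\Pi_{R_i}\Delta(R_i)\|_a\ge c\|\Delta\|\qquad(\Delta\in\mathcal N).\tag{5}$$
By (4), (5) and Lemma 3(ii) with $\epsilon=0$, we have $c\|\widehat\Delta\|-C\|\widehat\Delta\|^2\le O_p(\delta)$. So $\widehat\Delta=O_p(\delta)$. Lemma 3(i) now gives
$$\|s_iA\widehat R_i-R_i\|\le C(\|\epsilon_i\|+\|\widehat\Delta\|+\delta^2).\tag{6}$$
Take $H_R=A^{-1}$ and average the squares. The argument for columns is the same. ∎

### A.3 Proof of Theorem 2

By equivariance of least squares, take $H_R=I$ and $H_C=I$. For a fixed pattern $n\ge1$, so Theorem 1 gives
$$\|\widehat R-R\|_F+\|\widehat C-C\|_F=O_p(1).$$

Let $\Lambda$ have rows $(C_j\otimes R_i)^\top$, indexed by the cells observed at $t$, and let $\widehat\Lambda$ be its estimate. Each row and column of the table occurs at most $h$ times, so $\|\widehat\Lambda-\Lambda\|_F=O_p(1)$. All singular values of $\widehat\Lambda$ therefore have order $\sqrt{q_t}$ with probability tending to one.

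With $f=\mathrm{vec}\,F_t$ and observed noise $e$,
$$\hat f-f=(\widehat\Lambda^\top\widehat\Lambda)^{-1}\{\widehat\Lambda^\top(\Lambda-\widehat\Lambda)f+\Lambda^\top e+(\widehat\Lambda-\Lambda)^\top e\}.$$
Each term in braces is $O_p(\sqrt{q_t})$. This proves the factor bound. The imputation error is $O_p(1/q_t+\delta^2)$, and $\delta^2\le h^2/q_t$ because $q_t\le ha$. ∎

### A.4 Proof of Theorem 3

Here $n\ge1$ and $\delta^2\asymp1/(bn)$. Put $q=\max_tq_t$. Independence over time and the Cauchy–Schwarz inequality give, for a nonrandom vector $y$ and bounded nonrandom $y_{ij}$,
$$\mathbb E(\Xi_iy)^2\le\frac{C\|y\|^2}n,\qquad\mathbb E\Big(\frac1{ab}\sum_{i,j}y_{ij}\Xi_{ij}\Big)^2\le\frac{Cq}{abn}=o(\delta^2).\tag{7}$$
The first bound also holds for columns, and for sums over any fixed subset of periods.

Write $\epsilon_i^\circ=\sum_t\xi_{t,i}$, where
$$\xi_{t,i}=\frac1b\sum_j\frac{W_{t,ij}}{n_{ij}}(Y_{t,ij}^m-M_{ij})V_j.$$
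At most $Cbn$ terms are nonzero, and each has fourth moment $O((bn)^{-4})$. The covariance assumption and $V^\top V=bI$ show that $\Gamma_i=\mathrm{cov}(\epsilon_i^\circ)$ has eigenvalues of order $\delta^2$. Lyapunov's theorem and moment calculations give
$$\Gamma_i^{-1/2}\epsilon_i^\circ\xrightarrow{d}N(0,I),\qquad\mathbb E\|\epsilon_i^\circ\|^4\le C\delta^4,\qquad\sum_t\xi_{t,i}\xi_{t,i}^\top=\Gamma_i+o_p(\delta^2).\tag{8}$$

**Lemma 4.** *We have $\|\epsilon_i-\epsilon_i^\circ\|_a=o_p(\delta)$. For each fixed $i$, $\epsilon_i-\epsilon_i^\circ=o_p(\delta)$.*

*Proof.* By (7), the average of the $\epsilon_i^\circ$ is $o_p(\delta)$. With (1), this proves the first claim.

The average row of $\Xi(\widehat V-V)/b$ is $O(\eta^2)$. For the second claim it therefore remains to bound $\Xi_i(\widehat V-V)/b$.

The singular vector equations give $\widehat V=B^\top X(X^\top X)^{-1}$. Since $\|X-U\|\le C\sqrt a\,\eta$,
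$$\widehat V-V=V\,O(\eta)+J_b\Xi^\top U(X^\top X)^{-1}+O(\sqrt b\,\eta^2).$$
We have $\|\Xi_i\|=O_p(\sqrt{b/n})$. So the first and third terms contribute $O_p(\eta\delta+\eta^2)=o_p(\delta)$. The second contributes at most $C\|\Xi_iJ_b\Xi^\top U\|/(ab)$.

Split $\Xi=\Xi'+\Xi''$, where $\Xi''$ collects the periods in which row $i$ is observed. Then $\Xi'$ is independent of $\Xi_i$, and $\mathbb E\|\Xi'^\top U\|_F^2\le Cab/n$. By (7), applied conditionally, its contribution is $O_p(\delta^2)$.

The matrix $\Xi''$ involves at most $Cbnq$ observations, so $\mathbb E\|\Xi''^\top U\|_F^2\le Cbq/n$. Its contribution is $O_p(\sqrt q/(an))=o_p(\delta)$. ∎

*Proof of Theorem 3.* We first show that $\widehat\Delta=o_p(\delta)$. Lemma 4, the Lipschitz property of $\rho$, Lemma 3(ii) and (8) give
$$L(\Psi+\Delta)=\|\Pi_{R_i}\{\epsilon_i^\circ-\Delta(R_i)\}\|_a+o_p(\delta)$$
for both $\Delta=0$ and $\Delta=\widehat\Delta$. Also $L(\Psi+\widehat\Delta)=L(\widehat\Psi)\le L(\Psi)+\delta^2$. Squaring and using (5),
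$$c\|\widehat\Delta\|^2\le\frac2a\sum_i\langle\Pi_{R_i}\epsilon_i^\circ,\widehat\Delta(R_i)\rangle+o_p(\delta^2).$$
Apply the second bound in (7) to each element of a basis of $\mathcal N$. The sum is then $\|\widehat\Delta\|\,o_p(\delta)$, so $\widehat\Delta=o_p(\delta)$.

Fix $i$ and put $y=s_iA\widehat R_i-R_i$. By (6), $y=O_p(\delta)$. Equation (3) and Lemmas 3(ii) and 4 give
$$\|\epsilon_i^\circ-\partial\Psi(R_i)y\|=\|\Pi_{R_i}\epsilon_i^\circ\|+o_p(\delta).$$
By Pythagoras' theorem, $y=G_i\epsilon_i^\circ+o_p(\delta)$, where $G_i=\partial\Psi(R_i)^+$. The normal limit follows from (8), with $\Omega_i=G_i\Gamma_iG_i^\top$.

It remains to treat the variance estimator. We have
$$\widetilde M-M=(\Xi-J_a\Xi J_b)+(X\widehat V^\top-UV^\top).$$
By (7) and Lemmas 1 and 4, $b^{-1}\sum_j(\widetilde M_{ij}-M_{ij})^2=o_p(1)$. The $\check V_j$ are bounded, so also $b^{-1}\sum_j\|\check V_j-V_j\|^4=o_p(1)$.

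The variables $z_j=n_{ij}^{-1}\sum_tW_{t,ij}(Y_{t,ij}^m-M_{ij})^2$ have bounded second moments. The Cauchy–Schwarz inequality gives
$$\sum_t\|\hat\xi_{t,i}-\xi_{t,i}\|^2\le\frac C{b^2n}\sum_j\{\|\check V_j-V_j\|^2z_j+(\widetilde M_{ij}-M_{ij})^2\}=o_p(\delta^2).$$
Finally, $\widehat G_i=s_iH_RG_i+o_p(1)$. With (8), this yields $\widehat\Omega_i=H_R\Omega_iH_R^\top+o_p(\delta^2)$, and the chi-squared limit follows. ∎

### A.5 Proof of Theorem 4

Give $\omega$ the uniform law, and let $P_0$ be the unperturbed model. The mutual information between $\omega$ and the data is at most $\max_\omega\mathrm{KL}(P_\omega\|P_0)$.

In case (i), even with the factors revealed, this divergence is at most $C\gamma^2\sum n_{ij}\le Cc_0a$. In case (ii), a period that shows row $i$ is a fixed function of $(1+\gamma\omega_i)F_t$ and the noise. There are $abn/h$ independent periods, so the divergence is again at most $Cc_0a$.

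Given $\check R$ and $A$, set $\omega_i^A=1$ if $\|A\check R_i\|\ge\|R_i\|$, and $\omega_i^A=-1$ otherwise. These are linear threshold functions of $A^\top A$. By Sauer's lemma, at most $(a+1)^{k^2+1}$ vectors $\omega^A$ occur.

If $\omega_i^A\ne\omega_i$, then $\|A\check R_i-s_iR_i^\omega\|\ge\gamma\|R_i\|\ge c\gamma$. For small $c_1$, a loss below $c_1\gamma^2$ therefore puts $\omega$ within Hamming distance $a/10$ of some $\omega^A$. This confines $\omega$ to a data-dependent list of at most $(a+1)^{k^2+1}2^{a/2}$ vectors. By Fano's inequality for lists, that event has probability at most
$$\frac{Cc_0a+\log2}{(a/2)\log2-(k^2+1)\log(a+1)},$$
which is below $1/2$ for small $c_0$ and large $a$. ∎

### A.6 Proof of Theorem 5

Take $m=2$. Given the pattern, the observations are independent centered Gaussians with variances $C_j^\top\Phi_R(R_i)C_j+1$. It suffices to construct $\phi$ and $F'$ with $\Phi_R'\circ\phi=\Phi_R$, where $\Phi_R'$ is the map belonging to $F'$.

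Suppose first that the maximal rank of $\partial\Phi_R$ is below $k$. This covers $k>r(r+1)/2$. It also covers Kronecker covariances, for which that rank is one. By the constant rank theorem, on some ball $\mathcal B$ away from the origin there are coordinates in which $\Phi_R$ does not depend on the last coordinate. Let $\phi$ be a nontrivial short-time flow of a compactly supported vector field in that direction, and keep the factor law unchanged. The map $\phi$ equals the identity on an open set but not everywhere, so it is not linear.

In the remaining case $k=r(r+1)/2$, and $\Phi_R$ is a local diffeomorphism near some nonzero point. By Section A.1, nearby Gaussian laws realize all nearby quadratic maps $\Phi_R'$. These form an open set of dimension $k^2(k+1)/2>k^2$. We may therefore choose $\Phi_R'$ arbitrarily close to $\Phi_R$ and not of the form $\Phi_R\circ A$. On a small ball put $\phi=(\Phi_R')^{-1}\circ\Phi_R$. This diffeomorphism is not linear, by the choice of $\Phi_R'$.

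In both cases $\phi$ is continuous and nonzero on $\mathcal B$. A representation $\phi(u)=s(u)Au$ would force $s$ to be constant and $\phi$ to be linear. ∎
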